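\documentclass{article}
\usepackage{times}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\zeros}{\mathbf{0}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Negative Margins and an Optimal Superlinear\\ Kernel Perceptron--Von-Neumann Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $n$ labelled points and a kernel, we want either a perfect separator in the Reproducing Kernel Hilbert Space (RKHS) or a dual $\epsilon$-certificate of near-infeasibility, using few products with the Gram matrix. When the margin $\rho$ is negative, the primal-dual algorithm of Ramdas and Pe\~na converges linearly and uses $O(\frac{\sqrt n}{|\rho|}\log\frac1\epsilon)$ products. We give a deterministic primal-dual algorithm that does not know $\rho$ and uses
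\[
O\left(\min\left\{\Big(\frac{E\log n}{|\rho|}\Big)^{2/3},\ \frac{\log n}{\rho^2},\ \frac{E}{\rho^2}\right\}\right),\qquad E=\log\Big(2+\frac{|\rho|}{\epsilon}\Big),
\]
products. Thus the residual attainable with $T$ products decays superlinearly, like $\exp(-c|\rho|T^{3/2}/\log n)$. Restarting the recent $\tilde O(\epsilon^{-2/3})$ solvers for matrix games gives only a linear rate. We then prove that our bound is optimal up to an absolute constant among deterministic algorithms for points in the unit ball, jointly in $n$, $\rho$ and $\epsilon$, whenever $|\rho|\le 1/64$, $\epsilon\le|\rho|/8$ and $n\ge|\rho|^{-7}$.
\end{abstract}

\section{Introduction}

Let $x_1,\dots,x_n$ be $n\ge2$ points with labels $y_i\in\{\pm1\}$, and let $K$ be a kernel with RKHS $\F_K$. The signed, normalized features and their Gram matrix are
\[
a_i:=\frac{y_iK(x_i,\cdot)}{\sqrt{K(x_i,x_i)}}\in\F_K,\qquad G_{ij}:=\ip{a_i}{a_j}.
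\]
The primal problem asks for a \emph{separator}, that is, a vector $\alpha\in\R^n$ with
\begin{equation}\label{primal}
G\alpha>\zeros_n .
\end{equation}
The function $\sum_i\alpha_ia_i$ then classifies every point correctly. The dual problem asks for an \emph{$\epsilon$-certificate}, that is, a vector $p$ in the probability simplex $\Delta_n$ with
\begin{equation}\label{dual}
\|p\|_G:=\sqrt{p^\top Gp}\le\epsilon .
\end{equation}
Both problems are governed by the margin $\rho$, defined in Sec.~\ref{sec:margins}. A positive margin is the distance from the origin to the convex hull of the $a_i$. If the margin is negative, $|\rho|$ is the radius of the largest ball around the origin that the hull contains, within the span of the data.

We measure cost by the number of \emph{products} $v\mapsto Gv$, in exact arithmetic. An iteration of a kernelized Perceptron or Von-Neumann method, smoothed or not, makes $O(1)$ products.

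Ramdas and Pe\~na \cite{RP14} find a separator in $O(\sqrt{\log n}/\rho)$ iterations when $\rho>0$. Their primal-dual result (Theorem 4 there) also covers non-separable data, where it finds an $\epsilon$-certificate in $O(\min\{\frac{\sqrt n}{\epsilon},\frac{\sqrt n}{|\rho|}\}\log\frac1\epsilon)$ iterations. They conjecture that $\sqrt n$ can be lowered to $\sqrt{\log n}$ at no cost in $\rho$ or $\epsilon$.

We show that the dependence on all three parameters can be lowered at once, and we determine how far. For $0<\mu\le1$ and $\epsilon\ge0$, put $E:=\log(2+\mu/\epsilon)$, with $E=\infty$ if $\epsilon=0$, and
\begin{equation}\label{rate}
N(n,\mu,\epsilon):=\min\left\{\Big(\frac{E\log n}{\mu}\Big)^{2/3},\ \frac{\log n}{\mu^2},\ \frac{E}{\mu^2}\right\}.
\end{equation}
When $\rho\le-\mu$, Theorem~\ref{upper} finds an $\epsilon$-certificate with $O(N(n,\mu,\epsilon))$ products. Theorem~\ref{lower} is a matching lower bound for points in the unit ball. The first term of \eqref{rate} is the main one: it is the smallest whenever $\log n$ and $E$ lie in $[1,\mu^{-2}]$.

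\subsection{Related Work}

Von-Neumann's algorithm was analyzed by Dantzig \cite{D92}. Epelman and Freund \cite{EF00} proved that it converges linearly when $\rho<0$, and this accounts for the third term of \eqref{rate}. The smoothed methods of Soheili and Pe\~na \cite{SP12,SP13} are the basis of \cite{RP14}. Entropic methods return a separator or an $\epsilon$-certificate after $O(\sqrt{\log n}/\max\{\rho,\epsilon\})$ iterations; see Yu, K{\i}l{\i}n\c{c}-Karzan and Carbonell \cite{YKC14}, and Kalantari \cite{K26} for a recent account.

The closest work concerns matrix games accessed through products with the data matrix and its transpose. Karmarkar, O'Carroll and Sidford \cite{KOS26} solve $\ell_2$-$\ell_1$ games to accuracy $\epsilon$ with $\tilde O(\epsilon^{-2/3})$ products. Kornowski and Shamir \cite{KS24} prove a deterministic lower bound of $\tilde\Omega(\epsilon^{-2/3})$, and Wu and Fang \cite{WF26} prove a randomized one. The exponent $2/3$ for separable data is due to these papers. Their bounds do not address a negative margin, under which the cost is only logarithmic in $1/\epsilon$.

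Any of these solvers can be restarted on its residual, as we recall in Sec.~\ref{sec:margins}. This gives the strongest benchmarks we can extract from the literature, and they are all linear in $E$.

\begin{center}
\begin{tabular}{ll}
\hline
Method & Products when $\rho=-\mu<0$, up to constants\\
\hline
Von-Neumann \cite{D92,EF00} & $E/\mu^2$\\
Ramdas--Pe\~na \cite{RP14} & $\sqrt n\,\log(1/\epsilon)/\mu$\\
\cite{YKC14} with restarts & $E\sqrt{\log n}/\mu$\\
\cite{KOS26} with restarts & $E\cdot\tilde O(\mu^{-2/3})$\\
This paper (upper and lower bound) & $\min\{(E\log n/\mu)^{2/3},\ \log n/\mu^2,\ E/\mu^2\}$\\
\hline
\end{tabular}
\end{center}

We borrow several ideas. From \cite{KOS26} we take the principle that every product reveals part of a matrix of bounded size, and that the revealed part can be reused for free. Our weights carry the second-order correction familiar from Cesa-Bianchi, Mansour and Stoltz \cite{CMS07}. We adjust them against all earlier directions, as in totally corrective boosting \cite{WLR06}. Orthogonal residuals and superlinear convergence are classical for conjugate gradients \cite{AL86}, where there is no sign constraint. The lower bound starts from the telescoping resisting oracle of \cite{KS24}. To our knowledge, the overshooting step of Sec.~\ref{sec:over} and the planted long jumps of Sec.~\ref{sec:lower} are new.

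\subsection{Paper Outline}

Sec.~\ref{sec:margins} defines the margin and records what follows from its being negative. Sec.~\ref{sec:over} introduces the overshooting subroutine and proves its superlinear rate. Sec.~\ref{sec:pd} turns it into a primal-dual algorithm that needs no knowledge of $\rho$. Sec.~\ref{sec:lower} proves the lower bound, and Sec.~\ref{sec:disc} discusses limitations and open problems.

\section{Kernels and Negative Margins}\label{sec:margins}

From now on we assume only that $a_1,\dots,a_n$ lie in the unit ball of a Hilbert space and are not all zero. Write $Av:=\sum_iv_ia_i$, so that $\|v\|_G=\|Av\|$ and $(Gv)_i=\ip{a_i}{Av}$. Let $\HH$ be the span of the $a_i$, and define
\[
\rho:=\max_{f\in\HH,\ \|f\|=1}\ \min_i\ \ip{f}{a_i}\ \in[-1,1].
\]
This is the affine margin of \cite{RP16}. The margin $\rho_K$ of \cite{RP14} maximizes over all of $\F_K$. It equals $\rho$ if $\rho\ge0$ or $\HH=\F_K$, and it is zero otherwise. So $|\rho|\ge|\rho_K|$, and our upper bounds hold for $\rho_K$ too.

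Three facts follow directly from the definition. A separator exists if and only if $\rho>0$. Every $p\in\Delta_n$ has $\|p\|_G\ge\rho$. Finally, if $\rho\le-\mu<0$, then
\begin{equation}\label{obtuse}
\text{for every } f\in\HH \text{ there is an } i \text{ with } \ip{f}{a_i}\le-\mu\|f\|.
\end{equation}

\subsection{Two Useful Lemmas}

Both lemmas are standard. The first says that a hull with few vertices can contain a large ball only in low dimension.

\begin{lemma}\label{dim}
If $\rho\le-\mu<0$, then $\dim\HH\le2\log n/\mu^2$.
\end{lemma}
\begin{proof}
Let $f$ have independent uniform $\pm1$ coordinates in an orthonormal basis of $\HH$, and let $s:=\mu\sqrt{\dim\HH}=\mu\|f\|$. By \eqref{obtuse} and $\cosh x\le e^{x^2/2}$,
\[
e^{s^2}\le\mathbb E\sum_ie^{-s\ip{f}{a_i}}\le ne^{s^2/2}.\qedhere
\]
\end{proof}

The second concerns Von-Neumann's algorithm. It starts from $p_0=e_1$, picks $j\in\arg\min_i(Gp_k)_i$, and lets $p_{k+1}$ minimize $\|\cdot\|_G$ on the segment from $p_k$ to $e_j$. A step costs one product.

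\begin{lemma}[\cite{D92,EF00}]\label{vn}
If $\rho\le-\mu<0$ and $\epsilon>0$, then $\|p_k\|_G\le\epsilon$ for all $k\ge\lceil\mu^{-2}\rceil+\lceil2E\mu^{-2}\rceil$.
\end{lemma}
\begin{proof}
Suppose $f:=Ap_k\ne0$. By \eqref{obtuse}, $\ip{f}{a_j}\le-\mu\|f\|$. The perpendicular from the origin therefore meets the segment $[f,a_j]$, and
\[
\|p_{k+1}\|_G^2=\frac{\|f\|^2\|a_j\|^2-\ip{f}{a_j}^2}{\|f-a_j\|^2}
\le\|f\|^2\,\frac{\|a_j\|^2-\mu^2}{\|a_j\|^2+\|f\|^2}
\le\frac{(1-\mu^2)\|p_k\|_G^2}{1+\|p_k\|_G^2}.
\]
The denominator gives $\|p_k\|_G^2\le1/(k+1)$, so the norm is at most $\mu$ after $\lceil\mu^{-2}\rceil$ steps. By the numerator, the remaining steps multiply it by at most $e^{-E}\le\epsilon/\mu$.
\end{proof}

\paragraph{Remark (what restarting gives).} Suppose we know that $\rho\le-\mu<0$, and we hold $q\in\Delta_n$ with $\|q\|_G>0$. Put $\beta:=\mu/\|q\|_G$. The shifted points $a_i+\beta Aq$ have norm at most $2$, and by \eqref{obtuse} they are not separable. If $p$ is a $\mu/2$-certificate for them, then $(p+\beta q)/(1+\beta)$ has $G$-norm at most $\|q\|_G/2$. Hence $O(E)$ solves at accuracy $\mu/2$ produce an $\epsilon$-certificate; compare the interior-ball bound of \cite{MPVW15}. This yields the two restarted rows of the table.

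\section{Overshooting Kernel Von-Neumann}\label{sec:over}

We will build orthonormal functions $u_1,u_2,\dots$, each with a \emph{nonnegative} representation $u_t=Aq_t$. The vector $q_1+\dots+q_T$ then has $G$-norm $\sqrt T$, so it normalizes to a good certificate if its total mass is large.

To get the next function, we choose $p\in\Delta_n$ and orthogonalize $Ap$ against the earlier ones. We insist that $Ap$ \emph{overshoot} the origin by some $\lambda>0$ in every earlier direction, meaning $\ip{u_s}{Ap}\le-\lambda$. A negative margin leaves room for this. Orthogonalization then adds at least $\lambda q_s$ to $p$ for every $s$. This preserves nonnegativity and makes the mass compound. We also allow $\lambda<0$, which will handle the data whose margin is not sufficiently negative.

The algorithm stores a list, initially empty, of records $(b_s,c_s,q_s,w_s)$ with $b_s,c_s,q_s\in\R^n$ and $w_s>0$. Write $x_+:=\max\{x,0\}$. At any moment the list determines weights, a distribution and a potential:
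\[
W_i:=\exp\Big(-\sum_s\big(w_sc_{s,i}+\tfrac14c_{s,i}^2\big)\Big),\qquad
p:=\frac{W}{\|W\|_1},\qquad
\Psi:=\log\|W\|_1-2\lambda_+\sum_sw_s .
\]
The instruction \textsc{Test} means: if $\sum_sw_sc_s>\zeros_n$, return the separator $\sum_sw_sb_s$; otherwise, if $\Psi<-\frac14$, abort.

\begin{algorithm}[ht]
\caption{Overshooting Kernel Von-Neumann ($OKVN(r,T)$)}
\begin{algorithmic}
\STATE Input a real $r\ne0$ and an integer $T\ge1$; set $\lambda:=r/\sqrt T$
\FOR{$t=1,\dots,T$}
\WHILE{$\ip{c_s}{p}>-\lambda$ for some $s<t$}
\STATE \emph{Reweight:} $w_s:=w_s+|\lambda|$ for the least such $s$; \textsc{Test}
\ENDWHILE
\STATE $p_t:=p$, \ and $g_s:=-\ip{c_s}{p_t}$ for $s<t$
\STATE $b:=p_t+\sum_{s<t}g_sb_s$, \quad $c:=Gp_t+\sum_{s<t}g_sc_s$, \quad $q:=p_t+\sum_{s<t}(g_s)_+q_s$
\STATE $\gamma_t:=\sqrt{\ip{b}{c}}$; \ if $\gamma_t=0$, return $\hat p:=q/\|q\|_1$
\STATE \emph{Append:} $(b_t,c_t,q_t,w_t):=(b/\gamma_t,\ c/\gamma_t,\ q/\gamma_t,\ \frac12)$; \textsc{Test}
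\ENDFOR
\STATE Return $\hat p:=\sum_tq_t\big/\|\sum_tq_t\|_1$
\end{algorithmic}
\end{algorithm}

Iteration $t$ makes just one product, $Gp_t$. The while loop ensures that $g_s\ge\lambda$ for all $s<t$. All the vectors $q$ are nonnegative and nonzero, so $\hat p\in\Delta_n$. We call a run \emph{complete} if it reaches the last line, and we define
\[
\Lambda:=2\log n+\tfrac12,\qquad
\bar\gamma:=\min\Big\{1,\frac\Lambda T\Big\},\qquad
D_T:=\frac{\sqrt T}{\bar\gamma}=\max\Big\{\sqrt T,\frac{T^{3/2}}{\Lambda}\Big\},\qquad
S_t:=\sum_{s\le t}\|q_s\|_1 .
\]

We first identify the stored vectors.

\begin{lemma}\label{gs}
The functions $u_s:=Ab_s$ are orthonormal, and $c_s=Gb_s=(\ip{a_i}{u_s})_{i\le n}$. Moreover $\sum_sc_{s,i}^2\le1$ for every $i$, and every appended record has $\ip{c_t}{p_t}=\gamma_t\le1$.
\end{lemma}
\begin{proof}
Assume the first sentence holds for $s<t$. Then $c=Gb$ and $g_s=-\ip{u_s}{Ap_t}$. So $Ab$ is the component of $Ap_t$ orthogonal to $u_1,\dots,u_{t-1}$, and $\gamma_t=\|Ab\|\le\|Ap_t\|\le1$. If $\gamma_t>0$, then $u_t=Ab/\gamma_t$ extends the orthonormal family and $\ip{c_t}{p_t}=\ip{u_t}{Ap_t}=\gamma_t$. The bound on $\sum_sc_{s,i}^2$ is Bessel's inequality.
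\end{proof}

In particular, a vector returned by \textsc{Test} does satisfy \eqref{primal}. The next lemma shows that the lengths $\gamma_t$ of the new components sum to $O(\log n)$, however long the run is.

\begin{lemma}[Upper Bound]\label{decrease}
Reweighting decreases $\Psi$ by at least $\lambda^2/2$, and appending record $t$ decreases it by at least $\gamma_t/2+\lambda_+$. Hence every run makes at most $\Lambda/\lambda^2+1$ reweightings, and a complete run satisfies
\[
\sum_{t=1}^T\gamma_t+2\lambda_+T\le\Lambda\qquad\text{and}\qquad\frac1T\sum_{t=1}^T\gamma_t\le\bar\gamma .
\]
\end{lemma}
\begin{proof}
Consider a reweighting. The entries of $c_s$ lie in $[-1,1]$ and $\ip{c_s}{p}>-\lambda$. By Hoeffding's lemma, $\Psi$ changes by
\[
\log\sum_ip_ie^{-|\lambda|c_{s,i}}-2\lambda_+|\lambda|\ \le\ |\lambda|\lambda+\frac{\lambda^2}2-2\lambda_+|\lambda|\ =\ -\frac{\lambda^2}{2}.
\]
Appending multiplies $W_i$ by $e^{z-z^2}$, where $z=-c_{t,i}/2$. Since $e^{z-z^2}\le1+z$ for $z\ge-\frac12$, it multiplies $\|W\|_1$ by at most
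\[
1-\tfrac12\ip{c_t}{p_t}=1-\gamma_t/2\le e^{-\gamma_t/2}.
\]
It also adds $\frac12$ to $\sum_sw_s$, which lowers $\Psi$ by a further $\lambda_+$.

The potential starts at $\log n$ and is at least $-\frac14$ after each \textsc{Test} that lets the run continue. Up to any such \textsc{Test}, its total decrease is therefore at most $\Lambda/2$. Together with $\gamma_t\le1$, this gives the remaining claims.
\end{proof}

The margin keeps the potential from falling too far.

\begin{lemma}[Lower Bound]\label{noabort}
If $r<0$, or if $r>0$ and $\rho\le-2r$, then $OKVN(r,T)$ does not abort.
\end{lemma}
\begin{proof}
Consider a \textsc{Test} that finds no separator. Let $f:=\sum_sw_su_s$, so that $\ip{f}{a_i}=\sum_sw_sc_{s,i}$. We claim that some $i$ has $\ip{f}{a_i}\le-2\lambda_+\|w\|_1$. For $r<0$, this just says that no separator was found. For $r>0$, it follows from \eqref{obtuse}, because
\[
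2r\|f\|=2r\|w\|_2\ge2r\|w\|_1/\sqrt T=2\lambda\|w\|_1 .
\]
For this $i$, Lemma~\ref{gs} gives $\log W_i\ge2\lambda_+\|w\|_1-\frac14$. Hence $\Psi\ge-\frac14$.
\end{proof}

These two bounds give the superlinear rate.

\begin{theorem}\label{super}
If $r>0$ and $\rho\le-2r$, then $OKVN(r,T)$ makes at most $T$ products and returns $\hat p\in\Delta_n$ with
\[
\|\hat p\|_G\le\frac{r}{2^{rD_T}-1}\le\frac{r}{2^{\,rT^{3/2}/\Lambda}-1}.
\]
If in addition $T>\dim\HH$, then $\|\hat p\|_G=0$.
\end{theorem}
\begin{proof}
There is no separator and the run does not abort, so it returns some $\hat p$. Since $g_s\ge\lambda>0$ throughout, induction gives $q=b$ in every iteration. If some $\gamma_t$ is zero, then $Aq=0$ and $\|\hat p\|_G=0$. This must happen when $T>\dim\HH$, because the $u_t$ are orthonormal.

Now suppose the run is complete. By nonnegativity,
\[
\|q_t\|_1=\frac{1+\sum_{s<t}g_s\|q_s\|_1}{\gamma_t}\ge\frac{1+\lambda S_{t-1}}{\gamma_t},
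\qquad\text{so}\qquad
1+\lambda S_t\ge(1+\lambda S_{t-1})\Big(1+\frac\lambda{\gamma_t}\Big).
\]
The function $\gamma\mapsto\log(1+\lambda/\gamma)$ is convex and decreasing on $(0,\infty)$. By Jensen's inequality and Lemma~\ref{decrease},
\[
1+\lambda S_T\ge(1+\lambda/\bar\gamma)^T .
\]
We have $\lambda\le r\le\frac12$, and $\lambda\le\Lambda/(2T)$ by Lemma~\ref{decrease}. Hence $\lambda\le\bar\gamma$. As $1+x\ge2^x$ on $[0,1]$, we get $1+\lambda S_T\ge2^{\lambda T/\bar\gamma}=2^{rD_T}$. Finally $Aq_t=u_t$, so
\[
\|\hat p\|_G=\frac{\sqrt T}{S_T}\le\frac{\lambda\sqrt T}{2^{rD_T}-1}=\frac r{2^{rD_T}-1}.\qedhere
\]
\end{proof}

\section{A Kernelized Primal-Dual Algorithm}\label{sec:pd}

With $r<0$, the same subroutine works for any margin.

\begin{lemma}[When $r<0$]\label{neg}
If $r<0$, then $OKVN(r,T)$ returns either a separator or $\hat p\in\Delta_n$ with $\|\hat p\|_G\le|r|+1/D_T$.
\end{lemma}
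\begin{proof}
By Lemma~\ref{noabort} the run does not abort. We show by induction that $\|Aq-Ab\|\le|r|\,\|q\|_1$ in every iteration, and hence that $\|Aq_t-u_t\|\le|r|\,\|q_t\|_1$ for every record. Write
\[
Aq-Ab=\sum_{s<t}(g_s)_+(Aq_s-u_s)+\sum_{s<t}(-g_s)_+u_s .
\]
Since $g_s\ge\lambda$, the last sum has norm at most $|\lambda|\sqrt T=|r|$. So the total is at most $|r|\big(\sum_{s<t}(g_s)_+\|q_s\|_1+1\big)=|r|\,\|q\|_1$, as claimed.

If the run stops because $\gamma_t=0$, then $Ab=0$ and $\|\hat p\|_G\le|r|$. If it is complete, then $\|\hat p\|_G\le|r|+\sqrt T/S_T$. In that case $S_T\ge\sum_t1/\gamma_t\ge T/\bar\gamma$ by Lemma~\ref{decrease}, so $\sqrt T/S_T\le1/D_T$.
\end{proof}

To avoid knowing $\rho$, we double the budget $T$ and choose the overshoot from $T$ and $\epsilon$.

\begin{algorithm}[ht]
\caption{Iterated Overshooting Kernel Von-Neumann ($IOKVN(\epsilon)$)}
\begin{algorithmic}
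\STATE Input accuracy $\epsilon\ge0$
\FOR{$T=1,2,4,8,\dots$}
\STATE $r_1:=-\frac1{D_T}$, \quad $r_2:=\frac1{D_T}$, \quad $r_3:=\frac2{D_T}\log_2\big(2+\frac1{\epsilon D_T}\big)$ \ (omit $r_3$ if $\epsilon=0$)
\STATE Run $OKVN(r_j,T)$ for each $j$, and run $T$ steps of Von-Neumann's algorithm
\STATE If a run returned a separator, or $\hat p$ with $\|\hat p\|_G\le\epsilon$, output it and halt
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{upper}
Algorithm IOKVN has the following guarantees, with absolute implied constants.
\begin{enumerate}
\item If $\rho\le-\mu<0$, it outputs an $\epsilon$-certificate after
\[
O\left(\min\left\{\Big(\frac{\log n\cdot\log(2+\mu/\epsilon)}{\mu}\Big)^{2/3},\ \frac{\log n}{\mu^2},\ \frac{\log(2+\mu/\epsilon)}{\mu^2}\right\}\right)
\]
products.
\item If $\sigma:=\max\{\rho,\epsilon\}\in(0,1]$, it outputs a separator or an $\epsilon$-certificate after
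$O(\min\{(\log n/\sigma)^{2/3},\sigma^{-2}\})$ products. The output is a separator if $\epsilon<\rho$.
\end{enumerate}
\end{theorem}
\begin{proof}
A round with budget $T$ makes at most $4T+4$ products, including those that evaluate $\|\hat p\|_G$. So if every budget $T\ge T_0\ge1$ leads to a halt, the total is $O(T_0)$. Note also that $\Lambda=O(\log n)$ and
\begin{equation}\label{invert}
D_T\ge x\quad\text{as soon as}\quad T\ge\min\{(\Lambda x)^{2/3},x^2\}.
\end{equation}

\emph{Part 1.} No separator exists, so any output is an $\epsilon$-certificate. For the first term, let $\epsilon>0$ and suppose
\[
D_T\ge\frac4\mu\log_2\Big(2+\frac\mu\epsilon\Big).
\]
Put $y:=1/(\epsilon D_T)$. Then $y\le\mu/\epsilon$, and therefore $2r_3\le\mu$. Theorem~\ref{super} applies to $r_3$ and gives
\[
\|\hat p\|_G\le\frac{2\epsilon y\log_2(2+y)}{(2+y)^2-1}
=\epsilon\cdot\frac{y}{1+y}\cdot\frac{2\log_2(2+y)}{3+y}\le\epsilon,
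\]
because $2\log_2x\le x+1$ for $x>0$. Now apply \eqref{invert}.

For the second term, suppose $T\ge6\log n/\mu^2$. Then $2r_2\le2/\sqrt T\le\mu$, and $T>\dim\HH$ by Lemma~\ref{dim}. Theorem~\ref{super} applied to $r_2$ gives $\|\hat p\|_G=0$. The third term is Lemma~\ref{vn}.

\emph{Part 2.} Suppose $D_T\ge4/\sigma$. By Lemma~\ref{neg}, the run with $r_1$ returns a separator or $\hat p$ with $\|\hat p\|_G\le\sigma/2$. In the latter case $\rho\le\|\hat p\|_G<\sigma$, so $\sigma=\epsilon$ and $\hat p$ is an $\epsilon$-certificate. Apply \eqref{invert} again. If $\epsilon<\rho$, no $\epsilon$-certificate exists, so the output is a separator.
\end{proof}

\paragraph{Remark.} Since $\min\{X,Y\}\le X^{3/4}Y^{1/4}$, the two bounds are at most $O(E^{3/4}\sqrt{\log n}/\mu)$ and $O(\sqrt{\log n}/\sigma)$ respectively. So the number of products is always within the bound conjectured in \cite{RP14}.

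\section{A Matching Lower Bound}\label{sec:lower}

We now consider any deterministic algorithm that knows $n,\mu,\epsilon$, accesses the data only through products with $G$, and outputs a point of $\Delta_n$. Its other computations are unrestricted.

The hard instance is a damped chain of coordinates, of which each product reveals only one. A chain that links only neighbouring coordinates has too small a margin to match \eqref{rate}. We therefore also plant points that jump $m$ places along the chain, at $k$ positions at once. The following lemma lets us hide such points, at an exponential cost in $n$.

\begin{lemma}[Thinning]\label{thin}
Let $I$ be a finite set, $\xi_1,\dots,\xi_t\in\R^I$ and $|\beta|\le1$. There is a $v\in[-1,1]^I$, orthogonal to $\xi_1,\dots,\xi_t$, with at least $e^{-|\beta|}|I|-t-1$ entries equal to $\beta$.
\end{lemma}
\begin{proof}
For $\beta=0$ take $v=0$. Otherwise, by symmetry, let $\beta>0$. The polytope
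\[
\{v\in[-1,\beta]^I:\ v\perp\ones,\xi_1,\dots,\xi_t\}
\]
contains $0$, so it has a vertex $v$. At most $t+1$ entries of a vertex lie strictly between $-1$ and $\beta$. Let $M$ be the number of entries different from $-1$. Then $0=\sum_iv_i\le M\beta-(|I|-M)$, so $M\ge|I|/(1+\beta)\ge e^{-\beta}|I|$.
\end{proof}

\begin{lemma}[Resisting Oracle]\label{resist}
Let $k,m,h\ge1$ be integers, $T:=kmh$, $0<\delta\le\frac12$ and $n\ge4T^35^ke^{m\sqrt k}$. For every deterministic algorithm making fewer than $T$ products, there are $n$ points in the unit ball of $\R^T$, spanning $\R^T$, on which the margin and the output $\hat p$ satisfy
\[
\rho\le-\frac{\delta}{16\sqrt{mh}}\qquad\text{and}\qquad
\|\hat p\|_G>\frac{\delta}{16\sqrt{mh}}\cdot\frac{(1-\delta)^{kh}}{\sqrt k}.
\]
\end{lemma}
\begin{proof}
We may assume that the algorithm makes exactly $T-1$ queries $\xi_1,\dots,\xi_{T-1}\in\R^n$. Write $\xi_T:=\hat p$ for its output. Let $J$ be the shift on $\R^T$, with $Je_t=e_{t+1}$ for $t<T$ and $Je_T=0$. Put $\theta:=(1-\delta)^{1/m}$ and $B:=\mathrm{Id}-\theta J$.

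\textbf{(1) Target paths.} Split $\{1,\dots,T\}$ into $h$ intervals of length $km$, and split each interval into its residue classes modulo $m$. This gives $mh$ classes of size $k$. For each class $C$, take a $\frac12$-net of the unit sphere of $\R^C\subseteq\R^T$ with at most $5^k$ points. Let $Z$ be the union of these nets, so $|Z|\le5^kT$. With $\nu(w):=\max_C\|w_C\|_2$, every $w\in\R^T$ satisfies
\begin{equation}\label{net}
\max_{z\in Z}\ip zw\ge\tfrac12\nu(w),\qquad \nu(w)\ge\|w\|_\infty,\qquad \nu(w)\ge\|w\|_2/\sqrt{mh}.
\end{equation}
For $z\in Z$ define $\pi^z:=\sum_{l=0}^{m-1}\theta^lJ^lz$. The summands have disjoint supports, and $\|z\|_1\le\sqrt k$. Hence
\[
\|\pi^z\|_\infty\le1,\qquad\|\pi^z\|_1\le m\sqrt k,\qquad B\pi^z=z-(1-\delta)J^mz,\qquad\|B\pi^z\|_2\le2 .
\]

\textbf{(2) The adversary.} Split $\{1,\dots,n\}$ into groups indexed by $z\in Z$, each of size at least $3T^2e^{m\sqrt k}$. Initially every index is \emph{live}. On receiving $\xi_t$, for $t=1,\dots,T$, the adversary defines $v_t\in[-1,1]^n$ as follows.
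\begin{itemize}
\item On indices that are no longer live, $v_t$ is zero.
\item On the live indices of group $z$, it is given by Lemma~\ref{thin}, applied with $\beta=\pi^z_t$ to the restrictions of $\xi_1,\dots,\xi_t$. Such an index $i$ stays live if and only if $v_{t,i}=\pi^z_t$.
\end{itemize}
Thus $v_t\perp\xi_1,\dots,\xi_t$. Set
\[
c_1:=\tfrac14\big(v_1+\tfrac\delta4\ones\big),\qquad c_t:=\tfrac14(v_t-\theta v_{t-1})\quad(t\ge2).
\]
For $t<T$, the adversary answers query $\xi_t$ with $\sum_{s\le t}\ip{c_s}{\xi_t}c_s$. At the end, writing $v^i:=(v_{1,i},\dots,v_{T,i})$, it declares the points to be
\[
a_i:=(c_{1,i},\dots,c_{T,i})=\tfrac14\big(Bv^i+\tfrac\delta4e_1\big).
\]
Their Gram matrix is $G=\sum_{s\le T}c_sc_s^\top$. For $s>t$, both $v_s$ and $v_{s-1}$ are orthogonal to $\xi_t$, and hence so is $c_s$. Every answer was therefore equal to $G\xi_t$.

\textbf{(3) Norms.} Let $i$ belong to group $z$. If it stays live to the end, then $v^i=\pi^z$. Otherwise $v^i=(\pi^z_1,\dots,\pi^z_{s-1},v_{s,i},0,\dots,0)$ for some $s$. In that case the first $s-1$ entries of $Bv^i$ agree with those of $B\pi^z$, the next two (if present) have absolute values at most $2$ and $1$, and the rest vanish. In both cases $\|Bv^i\|_2^2\le4+4+1$, so $\|a_i\|_2\le1$.

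\textbf{(4) Margin.} At step $t$, the number of live indices in group $z$ goes from $M$ to at least $e^{-|\pi^z_t|}M-(T+1)$. At the end it is at least
\[
3T^2e^{m\sqrt k}e^{-\|\pi^z\|_1}-T(T+1)\ge1 .
\]
So for every $z\in Z$, the data contain the point $\frac14(B\pi^z+\frac\delta4e_1)$.

Given $w\in\R^T$, let $w':=w-(1-\delta)(J^m)^\top w$, so that $\ip{B\pi^z}{w}=\ip z{w'}$. The matrix $J^\top$ increases neither the $\ell_2$ nor the $\ell_\infty$ norm. Hence $\|w'\|_2\ge\delta\|w\|_2$ and $\|w'\|_\infty\ge\delta\|w\|_\infty$. By \eqref{net},
\[
4\max_i\ip{a_i}{w}\ \ge\ \tfrac12\nu(w')-\tfrac\delta4|w_1|\ \ge\ \tfrac14\nu(w')\ \ge\ \frac{\delta\|w\|_2}{4\sqrt{mh}} .
\]
This shows that the points span $\R^T$. Applied to $-w$, it gives the bound on $\rho$.

\textbf{(5) Residual.} Let $\omega:=(\theta^{T-t})_{t\le T}$. The sum $\ip\omega{Bv^i}$ telescopes to $v_{T,i}$. Since $v_T\perp\hat p$ and $\hat p\in\Delta_n$,
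\[
\ip{\omega}{A\hat p}=\tfrac14\ip{v_T}{\hat p}+\tfrac\delta{16}\theta^{T-1}=\tfrac\delta{16}\theta^{T-1}>\tfrac\delta{16}(1-\delta)^{kh}.
\]
Dividing by $\|\omega\|_2\le\sqrt{kmh}$ completes the proof.
\end{proof}

It remains to choose the parameters. Taking $k=1$ handles moderate values of $n$ and $1/\epsilon$, and larger $k$ handles the rest.

\begin{theorem}\label{lower}
There is an absolute constant $c>0$ with the following property. Let $0<\mu\le\frac1{64}$, $0\le\epsilon\le\frac\mu8$ and $n\ge\mu^{-7}$. Suppose a deterministic algorithm outputs an $\epsilon$-certificate for all instances of $n$ points in the unit ball with $\rho\le-\mu$. Then on some such instance it makes at least $c\,N(n,\mu,\epsilon)$ products.
\end{theorem}
\begin{proof}
The case $\epsilon=0$ follows from the case of sufficiently small $\epsilon>0$, so let $\epsilon>0$. Put
\[
Q:=(32\mu)^{-2},\qquad \ell:=\tfrac1{28}\log n,\qquad \eta:=\tfrac12\log(\mu/\epsilon),\qquad
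T^*:=\min\{(\ell^2\eta^2Q)^{1/3},\ \ell Q,\ \eta Q\}.
\]
The hypotheses give $Q,\ell,\eta\ge1$, and $T^*$ is within an absolute constant factor of $N(n,\mu,\epsilon)$. Suppose that integers $k,m,h\ge1$ and a real $\tau\in(0,1]$ satisfy
\begin{equation}\label{params}
mh\le\tau^2Q,\qquad \tau kh\le\eta,\qquad m\sqrt k\le\ell,\qquad k\le\min\{\ell,\eta\}.
\end{equation}
Then $T=kmh\le\ell Q$. Using $\ell^3\le6e^\ell$, we get
\[
4T^35^ke^{m\sqrt k}\le4\ell^3Q^3e^{3\ell}\le24Q^3e^{4\ell}\le\mu^{-6}n^{1/7}\le n .
\]
If the algorithm made fewer than $T$ products on every admissible instance, we could cut it off after $T-1$ products on all other inputs and apply Lemma~\ref{resist} with $\delta=\tau/2$. The resulting instance has $\rho\le-\delta/(16\sqrt{mh})\le-\mu$, so it is admissible. But $1-\delta\ge e^{-\tau}$ and $\sqrt k\le e^\eta$, so the output has $\|\hat p\|_G>\mu e^{-2\eta}=\epsilon$. This is a contradiction. It therefore suffices to satisfy \eqref{params} with $kmh\ge T^*/8$.

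\emph{Case $\ell\eta\le Q$.} Take $k:=1$, $\tau:=(\ell\eta/Q)^{1/3}$, $m:=\lfloor\ell\rfloor$ and $h:=\lfloor\eta/\tau\rfloor$. Then $mh\le\ell\eta/\tau=\tau^2Q$, and the other conditions are immediate. Also
\[
kmh\ge\frac{\ell\eta}{4\tau}=\tfrac14(\ell^2\eta^2Q)^{1/3}\ge T^*/4 .
\]

\emph{Case $\ell\eta>Q$.} Here $T^*/Q=\min\{(\ell\eta/Q)^{2/3},\ell,\eta\}\ge1$. Take $\tau:=1$ and $k:=\lfloor T^*/Q\rfloor$. The numbers $\ell/\sqrt k$ and $\eta/k$ are at least $1$, and their product is at least $Q$. So there are reals $m'\in[1,\ell/\sqrt k]$ and $h'\in[1,\eta/k]$ with $m'h'=Q$. With $m:=\lfloor m'\rfloor$ and $h:=\lfloor h'\rfloor$, the conditions \eqref{params} hold, and
\[
kmh\ge\frac{T^*}{2Q}\cdot\frac Q4=T^*/8 .\qedhere
\]
\end{proof}

\paragraph{Remark (explicit features).} The bound persists if a query $(\xi_t,f_t)$ returns both $A\xi_t$ and $(\ip{a_i}{f_t})_i$, as in \cite{KS24,KOS26}. Work in $\R^{2T}$, and at step $t$ choose a unit vector $u_t$ orthogonal to $u_1,\dots,u_{t-1}$ and to all the $f_s$ queried so far. The answers $\sum_{s\le t}\ip{c_s}{\xi_t}u_s$ and $\sum_{s<t}\ip{u_s}{f_t}c_s$ are then consistent with the points $a_i=\sum_sc_{s,i}u_s$, whose Gram matrix is unchanged.

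\paragraph{Remark (normalization).} The hard points can be made nearly normalized. Fix $\zeta\in(0,\frac12]$. Use $2n$ points, with two groups for each $z$, and replace $a_i$ by $(\zeta a_i,\pm\sqrt{1-\zeta^2})$, with opposite signs in the two groups. The new Gram matrix is $\zeta^2G$ plus a fixed rank-one matrix, and its diagonal lies in $[1-\zeta^2,1]$. Every planted point occurs with both signs, so the margin is at most $-\zeta\mu$. The residual still exceeds $\zeta\epsilon$. For fixed $\zeta$, only the constants change.

\section{Discussion}\label{sec:disc}

Theorems~\ref{upper} and~\ref{lower} show that, in the range of the latter, certifying non-separability takes $\Theta(N(n,\mu,\epsilon))$ products. In particular, an exact certificate takes $\Theta(\log n/\mu^2)$ products. Von-Neumann's algorithm is optimal if the bound is not allowed to depend on $n$.

These results count products, and we do not claim a better running time. Our iterations are heavier than those of \cite{RP14}. A round with budget $T$ stores $O(nT)$ numbers. Since $|r_j|\ge1/D_T\ge T^{-3/2}$, Lemma~\ref{decrease} bounds its other work by $O(nT^5\log n)$ arithmetic operations and evaluations of elementary functions. This is nearly linear in $n$, whereas a dense product costs $n^2$, but the power of $T$ is large. It would be useful to reach the same rate with a short recurrence, as conjugate gradients do for linear systems.

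Three questions about the lower bound remain open. We have proved it for Gram matrices whose diagonal is arbitrarily close to $1$, but not for a diagonal exactly equal to $1$. We have not treated $n<\mu^{-7}$, where the trivial bound of $n$ products eventually takes over. Finally, our adversary relies on the algorithm being deterministic, and we do not know whether randomization can improve on \eqref{rate}.

\begin{thebibliography}{99}

\bibitem{AL86} O.~Axelsson and G.~Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. \emph{Numerische Mathematik} 48, 1986.

\bibitem{CMS07} N.~Cesa-Bianchi, Y.~Mansour and G.~Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning} 66, 2007.

\bibitem{D92} G.~B.~Dantzig. An $\epsilon$-precise feasible solution to a linear program with a convexity constraint in $1/\epsilon^2$ iterations independent of problem size. Technical report, Stanford University, 1992.

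\bibitem{EF00} M.~Epelman and R.~M.~Freund. Condition number complexity of an elementary algorithm for computing a reliable solution of a conic linear system. \emph{Mathematical Programming} 88, 2000.

\bibitem{K26} B.~Kalantari. Spherical convex hull membership: complexity and performance of geometric and accelerated methods. arXiv:2610.20757, 2026.

\bibitem{KOS26} I.~Karmarkar, L.~O'Carroll and A.~Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.

\bibitem{KS24} G.~Kornowski and O.~Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990.

\bibitem{MPVW15} V.~Mirrokni, R.~Paes Leme, A.~Vladu and S.~C.~Wong. Tight bounds for approximate Carath\'eodory and beyond. arXiv:1512.08602, 2015.

\bibitem{RP14} A.~Ramdas and J.~Pe\~na. Margins, kernels and non-linear smoothed perceptrons. \emph{ICML}, 2014. arXiv:1505.04123.

\bibitem{RP16} A.~Ramdas and J.~Pe\~na. Towards a deeper geometric, analytic and algorithmic understanding of margins. arXiv:1406.5311.

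\bibitem{SP12} N.~Soheili and J.~Pe\~na. A smooth perceptron algorithm. \emph{SIAM Journal on Optimization} 22, 2012.

\bibitem{SP13} N.~Soheili and J.~Pe\~na. A primal-dual smooth perceptron--von Neumann algorithm. In \emph{Discrete Geometry and Optimization}, Springer, 2013.

\bibitem{WLR06} M.~K.~Warmuth, J.~Liao and G.~R\"atsch. Totally corrective boosting algorithms that maximize the margin. \emph{ICML}, 2006.

\bibitem{WF26} W.~Wu and C.~Fang. Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095, 2026.

\bibitem{YKC14} A.~W.~Yu, F.~K{\i}l{\i}n\c{c}-Karzan and J.~Carbonell. Saddle points and accelerated perceptron algorithms. \emph{ICML}, 2014.

\end{thebibliography}

\end{document}
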